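# Hierarchical Clustering of Well-Clustered Graphs Within a Factor min{√(k/φ), √log k + 1/φ}

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hierarchical clustering (HC) under Dasgupta's cost on graphs that have an unknown partition into $k$ clusters of inner conductance at least $\phi$. The best known approximation ratio in terms of these parameters is $O(k/\phi)$ (Anonymous, 2026). We improve it to
$$O\Big(\min\Big\{\sqrt{k/\phi},\ \sqrt{\log k}+1/\phi\Big\}\Big).$$
This is at most the square root of the previous ratio, and its dependence on $k$ is exponentially smaller. For every fixed $\delta>0$, our randomized algorithm takes time $O(m)+\tilde O(nk^{\delta})$. It needs no assumption on outer conductance, cluster sizes or regularity. For bounded edge weights, we maintain the same ratio under insertions and deletions in worst-case update time $\tilde O(k^2/\phi^2)$, which falls to $O(1)$ when the median degree is large.

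## 1 Introduction

A hierarchical clustering splits a data set recursively until only single points remain. Dasgupta (2016) turned this into an optimization problem on similarity graphs, in which each edge pays its weight times the size of the smallest cluster containing it. Under the Small Set Expansion Hypothesis, the problem has no constant-factor approximation (Charikar & Chatziafratis, 2017). One can hope for more when the input consists of a few well-connected clusters. This paper asks how slowly the ratio can grow as these clusters become more numerous and less well connected.

### 1.1 Related Work

On general graphs the best known ratio is $O(\sqrt{\log n})$ (Charikar & Chatziafratis, 2017), obtained from the sparsest cut algorithm of Arora, Rao and Vazirani (2009). Arora & Kale (2007) and Sherman (2009) gave fast flow-based algorithms for that cut problem, and Kolmogorov (2023) simplified Sherman's.

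For well-clustered graphs, Manghiuc & Sun (2021) and Laenen et al. (2023) obtained ratios polynomial in $k$ under an eigenvalue gap. The closest work is Anonymous (2026), which assumes only inner conductance $\phi$. It shows that grouping vertices by degree gives ratio $149k/\phi$, in linear time and with constant update time.

A factor $\sqrt{\log k}$ has appeared in two related settings. Kapralov et al. (2025) estimate the optimal *value* within $\sqrt{\log k}\cdot\mathrm{poly}(1/\phi)$ in sublinear time, given labelled seeds in a regular graph whose clusters have small outer conductance. Oveis Gharan & Trevisan (2013) approximate uniform sparsest cut within $O(\sqrt{\log k})$ when the $k$-th eigenvalue exceeds the value of the semidefinite relaxation by a $\mathrm{polylog}(k)$ factor. We borrow their idea of covering the vector solution by few balls.

Finally, Sun et al. (2026) compute cluster decompositions in nearly linear time, but they need a conductance gap or lose $\mathrm{poly}(k)$ factors. Our algorithm never computes the clusters.

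### 1.2 Our Contribution

We prove the ratio stated in the abstract (Theorem 1) and extend it to dynamic graphs (Theorem 2). The algorithm recursively finds balanced cuts, using the framework of Arora & Kale and the chained matchings of Sherman. The analysis has three parts.

1. Any embedding with short edges places most of the volume near $k$ points. This holds for induced subgraphs too, up to an error proportional to their boundary, and these errors can be charged to the cost of the output tree.
2. For vertices near $k$ points, chaining loses $\sqrt{\log k}$ in place of $\sqrt{\log n}$. A Cheeger-type estimate limits the flow that reaches the other vertices, so the losses $\sqrt{\log k}$ and $1/\phi$ add.
3. The same estimate, applied outside a small set taken from an optimal tree, gives $\sqrt{k/\phi}$.

Compared with degree bucketing, our algorithm is randomized, has large constants, and is slower on sparse graphs by a factor $k^\delta\,\mathrm{polylog}\,n$. The results are theoretical, and we report no experiments.

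## 2 Preliminaries

### 2.1 Notation

Let $G=(V,E,w)$ have $n$ vertices, $m$ edges and no isolated vertex. As in Anonymous (2026), the weighted degrees $\deg(u)$ differ by a factor at most $n^{O(1)}$. For $X\subseteq V$, let $\mathrm{vol}(X)=\sum_{u\in X}\deg(u)$ and $\partial X=w(X,V\setminus X)$, both always measured in $G$. Let $E[X]$ be the set of edges inside $X$.

We write $a\lesssim b$ for $a=O(b)$ with an absolute constant, and $\tilde O$ hides powers of $\log n$. Arithmetic is over the reals. "With high probability" (w.h.p.) means with probability $1-n^{-\Omega(1)}$. The letter $g$ denotes a standard Gaussian vector.

We use the following known results. In (b)–(d), the failure probability can be made $n^{-C}$ for any constant $C$.

**Lemma 1.**

(a) (Hariharan & Panigrahi, 2010) *For polynomially bounded integer weights, a reweighted subgraph with $\tilde O(n)$ edges that preserves all cuts within $1\pm\frac12$ can be found w.h.p. in time $O(m)+\tilde O(n)$.*

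(b) (Spielman & Srivastava, 2011; Tropp, 2012) *Let $p_e$ be at least $w_e$ times the effective resistance of $e$. Sampling $O(\log n\sum_e p_e)$ edges proportionally to $p_e$, with unbiased reweighting, preserves all cuts within $1\pm\frac12$ w.h.p.*

(c) (Peng, 2016; Sleator & Tarjan, 1983) *In an undirected graph with polynomially bounded capacities, one can find w.h.p. in time $\tilde O(m)$ a feasible $s$–$t$ flow, an $s$–$t$ cut of capacity at most twice its value, and the first edge, last edge and value of each path in a decomposition of the flow into at most $m$ paths.*

(d) (Orecchia et al., 2012, Theorem 1.2) *Let $Y$ be an $N\times N$ symmetric diagonally dominant matrix with $m_Y$ nonzero entries. Then $e^{-Y}v$ can be computed to error $\xi\|v\|$ in time $\tilde O(m_Y+N)\log(2+\|Y\|)\,\mathrm{polylog}(1/\xi)$.*

(e) (Borell, 1982) *Let $\mathcal N_\rho f(z)=\mathbb E f(\rho z+\sqrt{1-\rho^2}\,g)$. If $0<s<1$, $\rho=\sqrt{(1-s)/(1+s)}$ and $f\ge0$, then $\|\mathcal N_\rho f\|_{-s}\ge\|f\|_s$, where $\|f\|_a=(\mathbb E f(g)^a)^{1/a}$.*

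### 2.2 Hierarchical Clustering

An HC tree $T$ is a rooted binary tree with leaf set $V$. We identify each node with its set of leaves. Let $\ell_T(e)$ be the size of the smallest node containing both ends of $e$. Then
$$\mathsf{COST}_G(T)=\sum_{e}w_e\,\ell_T(e)=\sum_{P}|P|\,w(P',P''),$$
where $P$ ranges over internal nodes and $P',P''$ are its children. The minimum cost is $\mathsf{OPT}_G$, and $\mathsf{OPT}_G\ge\mathrm{vol}(V)$.

Substituting $2w(P',P'')=\partial P'+\partial P''-\partial P$ expresses the cost as a nonnegative combination of cut values. Hence preserving all cuts preserves the cost of every tree (Agarwal et al., 2022; Assadi et al., 2022).

## 3 The Algorithm in the Static Setting

**Assumption 1.** *For some $0<\phi\le1$, there is a partition $S_1,\dots,S_k$ of $V$ such that every $X\subseteq V$ satisfies*
$$\partial X\ \ge\ \phi\sum_{i=1}^k\min\{\mathrm{vol}(S_i\cap X),\ \mathrm{vol}(S_i\setminus X)\}.\tag{1}$$

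Write $\alpha(k,\phi)=\min\{\sqrt{k/\phi},\ \sqrt{\log k}+1/\phi\}$.

**Theorem 1.** *Let $G$ satisfy Assumption 1, and fix $\delta>0$. Given $k$, a randomized algorithm running in time $O(m)+\tilde O(nk^\delta)$ constructs w.h.p. an HC tree $T$ with*
$$\mathsf{COST}_G(T)\le O_\delta(\alpha(k,\phi))\cdot\mathsf{OPT}_G.$$
*More generally, for every integer $1\le R\le\lceil\sqrt{\ln n}\rceil$, an algorithm that knows neither $k$ nor $\phi$ runs in time $O(m)+e^{O(R^2)}\tilde O(n)$ and achieves w.h.p.*
$$\frac{\mathsf{COST}_G(T)}{\mathsf{OPT}_G}\lesssim\min\Big\{k+\sqrt{k/\phi},\ \Big(R+\frac1\phi\Big)\Big(1+\frac{\ln k}{R^2}\Big)\Big\}.\tag{2}$$

### 3.1 Significance of Theorem 1

**The assumption.** Anonymous (2026) assumes that $w(X,S_i\setminus X)\ge\phi\min\{\mathrm{vol}(X),\mathrm{vol}(S_i\setminus X)\}$ for all $i$ and all $X\subseteq S_i$. Summing over the clusters gives (1), so Theorem 1 covers all their inputs.

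**Comparison with Anonymous (2026).**

| Regime | Previous ratio | Theorem 1 |
|---|---|---|
| $\phi=\Omega(1)$ | $O(k)$ | $O(1+\sqrt{\log k})$ |
| $k=O(1)$ | $O(1/\phi)$ | $O(1/\sqrt\phi)$ |
| all $k,\phi$ | $O(k/\phi)$ | $O(\alpha(k,\phi))\le O(\sqrt{k/\phi})$ |

A sharper analysis of degree bucketing cannot give this result. On $k$ disjoint equal cliques, that method may return any tree, and a tree whose root bisects every clique costs $\Omega(k)\mathsf{OPT}_G$.

**The dependence on $k$.** Every graph satisfies (1) with $k=n$ and $\phi=1$. Replacing $\sqrt{\log k}$ by $o(\sqrt{\log k})$ would therefore improve the best known ratio for general graphs.

**The running time.** It is $O(m)$ once the average number of neighbours exceeds $k^\delta\,\mathrm{polylog}\,n$. Taking $R=1$ gives ratio $O(\log(2k)/\phi)$ in time $O(m)+\tilde O(n)$ for every $k$.

### 3.2 The Algorithm

1. *Sparsifying.* Round each weight up to a multiple of $\min_u\deg(u)/n^2$, and rescale to integers. Apply Lemma 1(a), then round and rescale again.
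2. *Splitting a set.* Given $P$ with $|P|\ge2$, the procedure Split maintains a Euclidean embedding of $P$. It sends flow in $G[P]$ between the two ends of a random projection. A small flow exposes a balanced cut. Large flows yield matchings, which are used to update the embedding.
3. *Building the tree.* Apply Split to $V$ and recurse on both sides.

Appendix A.1 describes Split formally.

### 3.3 Proof of Theorem 1

Let $c(P)$ be the least weight of edges of $G[P]$ cut by a partition of $P$ into parts of size at most $|P|/2$. Put $\Gamma=1+(\ln k)/R^2$ and
$$U_1(P)=\Gamma\Big(R+\frac1\phi\Big)c(P)+\sqrt{\frac{\Gamma\,c(P)\,\partial P}{\phi}},$$
$$U_2(P)=\min_{K\subseteq P,\ |K|\le|P|/20000}\Big\{w(K,P\setminus K)+\sqrt{c(P)\,\mathrm{vol}(P\setminus K)}\Big\}.$$
Fix an optimal tree $T^*$, and let $\omega(s)$ be the total weight of the edges with $\ell_{T^*}(e)>s$. For $s\ge1$, these are exactly the edges cut by the partition $\mathcal Q_s$ of $V$ into the maximal nodes of $T^*$ of size at most $s$. The next two lemmas are proved in Appendix A.2.

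**Lemma 2.** *Let $G$ satisfy Assumption 1 and have polynomially bounded integer weights. Then $\mathrm{Split}(P)$ takes time $e^{O(R^2)}\tilde O(|P|+|E[P]|)$ and returns a cut of $G[P]$ with at least $|P|/10^4$ vertices on each side. W.h.p. its weight is $O(\min\{U_1(P),U_2(P)\})$.*

**Lemma 3.** *Under Assumption 1, for every $s>0$ there is a set $K_s$ with $|K_s|\le ks$ and $\mathrm{vol}(V\setminus K_s)\le2\omega(s)/\phi$, such that every edge leaving $K_s$ has $\ell_{T^*}(e)>s$.*

*Proof of Theorem 1.* Rounding decreases no cut and at most doubles each degree. It adds at most $n\min_u\deg(u)\le\mathsf{OPT}_G$ to the cost of any tree. Sparsifying changes all cuts, including degrees, by constant factors. So Step 1 changes $\phi$ and the ratio by constant factors only, and from now on $G$ denotes its output.

The tree $T$ has depth $O(\log n)$, and the nodes at each depth are disjoint. This gives the running time.

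Let $\mathcal P_j$ consist of the internal nodes of $T$ with $2^j\le|P|<2^{j+1}$. Sizes decrease geometrically down the tree, so each vertex lies in $O(1)$ members of $\mathcal P_j$. Following Charikar & Chatziafratis (2017), we charge scale by scale. For every $\beta>0$,
$$\sum_j2^j\omega(\beta2^j)=\sum_ew_e\sum_{j:\,2^j<\ell_{T^*}(e)/\beta}2^j\le\frac2\beta\,\mathsf{OPT}_G.\tag{3}$$
For $P\in\mathcal P_j$, the restriction of $\mathcal Q_{2^{j-1}}$ to $P$ has parts of size at most $|P|/2$. Hence
$$\sum_P|P|\,c(P)\lesssim\sum_j2^j\omega(2^{j-1})\lesssim\mathsf{OPT}_G.\tag{4}$$

We first use $U_1$. The nodes that an edge $e$ leaves form two paths in $T$, with geometrically decreasing sizes below $\ell_T(e)$. Thus $\sum_P|P|\,\partial P\lesssim\mathsf{COST}_G(T)$. Lemma 2, (4) and Cauchy–Schwarz give
$$\mathsf{COST}_G(T)\lesssim\Gamma\Big(R+\frac1\phi\Big)\mathsf{OPT}_G+\sqrt{\frac\Gamma\phi\,\mathsf{OPT}_G\cdot\mathsf{COST}_G(T)}.$$
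Solving this inequality yields $\mathsf{COST}_G(T)\lesssim\Gamma(R+1/\phi)\,\mathsf{OPT}_G$.

Next we use $U_2$. Let $s_j=2^j/(20000k)$, and for $P\in\mathcal P_j$ take $K=K_{s_j}\cap P$. By Lemma 3 and (3),
$$\sum_P|P|\,w(K,P\setminus K)\lesssim\sum_j2^j\omega(s_j)\lesssim k\,\mathsf{OPT}_G,$$
$$\sum_P|P|\,\mathrm{vol}(P\setminus K)\lesssim\sum_j\frac{2^j\omega(s_j)}{\phi}\lesssim\frac k\phi\,\mathsf{OPT}_G.$$
Lemma 2, (4) and Cauchy–Schwarz now give $\mathsf{COST}_G(T)\lesssim(k+\sqrt{k/\phi})\,\mathsf{OPT}_G$. This proves (2).

Finally, take $R=\max\{1,\lceil\sqrt{\delta'\ln k}\rceil\}$, with $\delta'\le1$ small enough that $e^{O(R^2)}=O(k^\delta)$. The second term of (2) becomes $O_\delta(\sqrt{\log k}+1/\phi)$. If $k>1/\phi$, this is also $O_\delta(\sqrt{k/\phi})$. If $k\le1/\phi$, the first term is at most $2\sqrt{k/\phi}$. ∎

## 4 The Algorithm in the Fully Dynamic Setting

An update inserts or deletes an edge or an isolated vertex, and a deletion comes with a pointer to the deleted object. The graph is simple and has at most $n$ vertices. Let $G_t$ be the graph on the $n_t$ non-isolated vertices at time $t$.

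**Theorem 2.** *Let $k$, $\phi$, $d\ge1$ and $W\le n^{O(1)}$ be given. Suppose that every $G_t$ satisfies Assumption 1, has weights in $[1,W]$, and has at least $n_t/2$ vertices of degree at least $d$. After $O(m)+\tilde O(nk)$ preprocessing, an $O(\alpha(k,\phi))$-approximate HC tree can be maintained with worst-case update time*
$$O(1)+\tilde O\Big(\frac{W^2k^2}{\phi^2d}\Big).$$
*The guarantee holds w.h.p. throughout any polynomially long update sequence, even an adaptively chosen one.*

The optimum is $\Omega(\phi dn_t^2/k)$, while one update changes the cost by at most $Wn_t$. A good tree therefore stays good for many updates, and during them we build its successor from a sample of the edges. This is the periodic rebuilding method, used for matchings by Gupta & Peng (2013). Appendix B gives the proof.

**Remark 1.** The choice $d=1$ is always valid. The update time is $O(1)$ once $d\ge(Wk/\phi)^2\,\mathrm{polylog}\,n$. The algorithm of Anonymous (2026) has the larger ratio $O(k/\phi)$, but it needs no parameters and always has constant update time.

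## A Omitted Details from Section 3

### A.1 Formal Description of Split

Let $N=|P|$. An *embedding* is a family of Euclidean vectors $(x_u)_{u\in P}$ with $\sum_u x_u=0$ and $\sum_u\|x_u\|^2=N$. For weights $\mu$ on unordered pairs of $P$, let $L_\mu$ be their Laplacian and put $\mu[x]=\sum_{uv}\mu_{uv}\|x_u-x_v\|^2$. In $L_w$ and $w[x]$, only the edges $E[P]$ count. A *feedback* is a pair $(\mu^+,\mu^-)$ of nonnegative weightings whose sum has maximum degree at most $3R$.

The procedures have parameters $c$, $\kappa$ and $r\le1$, and use
$$q=\Big\lceil\frac N{5000}\Big\rceil,\quad p=10^{-7},\quad\rho=\sqrt{\frac{R-1}{R+1}},\quad\Delta=\frac{r^2}{8R},\quad\gamma=\frac{r^2p^{2R^2}}{10^7R},\quad\eta=\frac\gamma{144R^2}.$$
Below, $\epsilon_0$ is the constant of Lemma 5, and $C$ is a sufficiently large absolute constant.

**Probe$(g)$**, for an embedding $x$. If the first coordinate of $g$ is negative, run Probe$(-g)$ and reverse all directed pairs. Otherwise:

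1. Let $A$ and $B$ be the first and last $q$ vertices in the order of $\langle g,x_u\rangle$. Call $g$ and $-g$ *separating* if $\langle g,x_v-x_u\rangle\ge1/4$ for all $u\in A$, $v\in B$. If $g$ is not separating, stop.
2. Add to $G[P]$ a source joined to $A$ and a sink joined to $B$, by edges of capacity $\kappa$. Apply Lemma 1(c). If the flow value is below $\kappa q/4$, return the cut.
3. Let $\kappa\mu_g(u,v)$ be the flow on the paths entering at $u\in A$ and leaving at $v\in B$. The pairs have total mass at least $q/4$, and each vertex has degree $\mu_g(u)\le1$. If the pairs with $\|x_u-x_v\|^2>\Delta$ have mass at least $q/8$, return the feedback $(\mu_g,0)$.
4. Among the pairs of positive mass, keep those with $\|x_u-x_v\|^2\le\Delta$ and $\mu_g(u),\mu_g(v)\ge1/32$. Return a maximal matching $M(g)$ of these pairs, directed from $A$ to $B$.

Set $\mu_g=0$ if Step 3 is not reached, and $M(g)=\emptyset$ if Step 4 is not reached. The guarantee of Lemma 1(c) can be checked, so we repeat that routine until it holds. We also fix its random bits throughout one call of Oracle. Then Probe is a measurable function of $g$, and $M(-g)$ is almost surely the reverse of $M(g)$.

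A *trial* draws independent Gaussian vectors $g_1,\zeta_2,\dots,\zeta_R$, sets $g_{i+1}=\rho g_i+\sqrt{1-\rho^2}\,\zeta_{i+1}$, and probes each $g_i$. A *chain* is a sequence $u_0,\dots,u_j$ with $j\le R$ and $(u_{i-1},u_i)\in M(g_i)$ for each $i$. A vertex $u_0$ *escapes* if it starts a chain with $\|x_{u_j}-x_{u_0}\|>r$.

**Oracle$(x)$.**

1. Let $H=\{u:\|x_u\|^2>50\}$. If $\sum_{u\in H}\|x_u\|^2\ge N/2$, match $H$ to distinct vertices of squared norm at most 2. Return this matching as $\mu^+$, with $\mu^-=0$.
2. Otherwise run $\lceil C\gamma^{-1}\ln n\rceil$ independent trials. If some probe returns a cut, return it. Failing that, if some probe returns a feedback, return it.
3. Otherwise find a trial in which at least $p^{2R^2}N/4$ vertices escape, and fail if there is none. Choose one escaping chain for each such vertex. Return the feedback in which $\mu^+$ counts the pairs $u_0u_j$ and $\mu^-$ counts the pairs $u_{i-1}u_i$.

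Step 1 is possible because $|H|\le N/50$ and at least $N/2$ vertices have squared norm at most 2. In Step 3, a vertex occupies each position in at most one chosen chain, so its degree is at most $(R+1)+R\le3R$.

**Run$(c,\kappa,r)$.** Start with the matrix $Y=0$, and repeat $J=\lceil4\ln N/(\eta\gamma)\rceil$ times:

1. Add $\frac{\eta\gamma N}{16c}L_w$ to $Y$.
2. Let $y$ be the embedding whose Gram matrix is proportional to $e^{-Y}$ restricted to $\mathbf 1^\perp$. Compute an approximation $x$ of $y$, as specified in (10) below.
3. If $w[x]\le20c$, call Oracle$(x)$. Stop on a cut or a failure. On a feedback, add $\eta(L_{\mu^+}-L_{\mu^-})$ to $Y$.

**Split$(P)$.** If every component of $G[P]$ has at most $N/2$ vertices, return a union of components of size in $[N/4,3N/4]$. Otherwise execute Run for all powers of two
$$c\in[1,2\mathrm{vol}(V)],\qquad\kappa N\in[1,2C\,\mathrm{vol}(V)],\qquad r^2\in\Big[\frac{\epsilon_0}{2(1+\ln n)},\,1\Big].$$
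Return the lightest cut found, or any bisection if none is found.

### A.2 Omitted Proofs from Section 3

*Proof of Lemma 3.* For $s<1$ take $K_s=\emptyset$, since then $\mathrm{vol}(V)=2\omega(s)$. For $s\ge1$, let $Q_i\in\mathcal Q_s$ maximize $\mathrm{vol}(Q_i\cap S_i)$, and put $K_s=\bigcup_iQ_i$. Only the volume bound needs proof.

Let $X$ contain each part of $\mathcal Q_s$ independently with probability $1/2$. By (1) and $\min\{a,b\}\ge ab/(a+b)$,
$$\frac{\omega(s)}2=\mathbb E\,\partial X\ge\frac\phi4\sum_i\sum_{Q\in\mathcal Q_s}\frac{\mathrm{vol}(S_i\cap Q)\,\mathrm{vol}(S_i\setminus Q)}{\mathrm{vol}(S_i)}\ge\frac\phi4\sum_i\mathrm{vol}(S_i\setminus Q_i)\ge\frac\phi4\mathrm{vol}(V\setminus K_s).\qquad∎$$

The proof of Lemma 2 needs three more lemmas. The first shows that embeddings concentrate near $k$ points.

**Lemma 4.** *For every embedding $x$ of $P$ and every $r>0$, there is a set $Z$ of at most $k$ points with*
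$$\mathrm{vol}\{u\in P:\mathrm{dist}(x_u,Z)>r\}\lesssim\frac{w[x]}{\phi^2r^2}+\frac{\partial P}\phi.$$

*Proof.* The normalization of $x$ is not used, so rescale to $r=3$. For each nonempty $P_i=P\cap S_i$, choose $z_i\in\{x_u:u\in P_i\}$ whose closed unit ball contains the largest volume of $P_i$. Let $Z=\{z_i\}$ and
$$h(u)=\min\{1,\max\{0,\mathrm{dist}(x_u,Z)-2\}\},\qquad\Lambda=\sum_{u\in P}\deg(u)h(u)^2.$$
It suffices to bound $\Lambda$. If $u\in P_i$ and $h(u)>0$, the unit balls around $x_u$ and $z_i$ are disjoint. By the choice of $z_i$, at least half the volume of $P_i$ is then at distance more than 1 from $x_u$.

For $X\subseteq P$, inequality (1) implies
$$w(X,P\setminus X)+\partial P\ge\phi\sum_i\frac{\mathrm{vol}(P_i\cap X)\,\mathrm{vol}(P_i\setminus X)}{\mathrm{vol}(P_i)}.$$
Let $f:P\to\mathbb C$ satisfy $|f|\le1$. Integrating over the level sets of its real and imaginary parts gives
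$$\frac\phi2\sum_i\sum_{(u,v)\in P_i^2}\frac{\deg(u)\deg(v)}{\mathrm{vol}(P_i)}|f(u)-f(v)|\le2\sum_{uv\in E[P]}w_{uv}|f(u)-f(v)|+4\,\partial P.\tag{5}$$

Take $f(u)=h(u)^2e^{\mathrm i\langle g,x_u\rangle}$. If $\|x_u-x_v\|>1$, then
$$\mathbb E|f(u)-f(v)|\ge h(u)^2\,\mathbb E\sin^2\langle g,x_u-x_v\rangle\ge\frac{1-e^{-2}}2h(u)^2\ge0.4\,h(u)^2.$$
So the left side of (5) has expectation at least $\phi\Lambda/10$. Since $h$ is 1-Lipschitz in $x$, every pair also satisfies
$$\mathbb E|f(u)-f(v)|\le|h(u)^2-h(v)^2|+h(u)^2\|x_u-x_v\|\le2(h(u)+h(v))\|x_u-x_v\|.$$
Cauchy–Schwarz gives $\phi\Lambda/10\le4\sqrt{2\Lambda\,w[x]}+4\,\partial P$. Hence $\Lambda\lesssim w[x]/\phi^2+\partial P/\phi$. ∎

The next lemma is a version of Sherman's chaining theorem for vertices near $k$ points. Correlated directions and the use of Borell's inequality are due to Sherman (2009). Counting walks by averaging logarithms follows Alon et al. (2002).

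**Lemma 5.** *There is an absolute constant $\epsilon_0\in(0,1)$ with the following property. Let $r^2\le\epsilon_0/\Gamma$ and $|Z|\le k$. Let $M(g)$ be a measurable family of directed matchings on $\{u\in P:\mathrm{dist}(x_u,Z)\le r\}$. Suppose that $M(-g)$ is almost surely the reverse of $M(g)$, that $\langle g,x_v-x_u\rangle\ge1/4$ for all $(u,v)\in M(g)$, and that $\mathbb E|M(g)|\ge pN$. Then the expected number of escaping vertices in a trial is at least $p^{2R^2}N/2$.*

*Proof.* We show that there are many chains of length $R$, and that few of them stay near their start.

*Counting chains.* Let $O_v$ be the set of $g$ for which $v$ has an outgoing pair in $M(g)$. Let $p_v$ be its Gaussian measure, and $\bar p=\sum_vp_v/N\ge p$. Let $\pi$ be the law of a uniform vertex $u$ and an independent $g$, conditioned on $g\in O_u$. Replacing $u$ by its partner maps $\pi$ to the law of a uniform $v$ and an independent $g$, conditioned on $g\in-O_v$. Under both laws, a vertex $v$ has probability $\pi_v=p_v/(\bar pN)$.

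Let $F_j(u,g)$ be the probability that $u$ starts a chain of length $j$, given $g_1=g$. If $(u,v)\in M(g)$, then $F_1(u,g)=1$ and $F_{j+1}(u,g)=(\mathcal N_\rho f_v)(g)$, where $f_v=F_j(v,\cdot)$.

For $R\ge2$ and $p_v>0$, apply Lemma 1(e) with $s=1/R$, and Jensen's inequality on each side:
$$p_v^{-R}\exp\mathbb E[\ln\mathcal N_\rho f_v\mid-O_v]\ \ge\ \|\mathcal N_\rho f_v\|_{-1/R}\ \ge\ \|f_v\|_{1/R}\ \ge\ p_v^{R}\exp\mathbb E[\ln f_v\mid O_v].$$
Take logarithms and average with weights $\pi_v$. By concavity, $\sum_v\pi_v\ln(1/p_v)\le\ln(1/\bar p)$. Therefore
$$\mathbb E_\pi\ln F_{j+1}\ge\mathbb E_\pi\ln F_j-2R\ln(1/\bar p).$$
For every $R\ge1$, the expected number of chains of length $R$ is thus
$$\bar pN\,\mathbb E_\pi F_R\ge\bar p^{\,1+2R(R-1)}N\ge p^{2R^2}N.$$

*Counting confined chains.* Call a chain of length $R$ *confined* if all its vertices lie within distance $r$ of its start. Fix $u_0$. Put $y_i=x_{u_i}-x_{u_0}$ if the chain from $u_0$ lasts $i$ steps and this vector has norm at most $r$. Put $y_i=0$ otherwise. Define
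$$\xi=\sqrt{1-\rho^2}\sum_{i=1}^{R-1}\rho^{R-1-i}\langle\zeta_{i+1},y_i\rangle.$$
Each $y_i$ is determined by $g_1,\dots,g_i$. Successive conditioning therefore gives $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2r^2/2}$ for all real $\lambda$.

On a confined chain, $\langle g_1,y_1\rangle\ge1/4$ and
$$\langle g_{i+1},y_{i+1}\rangle\ge\tfrac14+\rho\langle g_i,y_i\rangle+\sqrt{1-\rho^2}\,\langle\zeta_{i+1},y_i\rangle.$$
As $\rho^{R-1}\ge1/e$, this gives $\langle g_R,y_R\rangle\ge R/12+\xi$. Let $z(u)$ be a point of $Z$ nearest to $x_u$. Then one of
$$-\xi,\qquad\langle g_R,z(u_0)-x_{u_0}\rangle,\qquad\langle g_R,x_{u_R}-z(u_R)\rangle,\qquad\langle g_R,z(u_R)-z(u_0)\rangle$$
is at least $t=R/48$.

Distinct chains of length $R$ have distinct first vertices and distinct last vertices. So the first three cases account for at most $3Ne^{-t^2/2r^2}$ chains in expectation. In the fourth case, two points of $Z$ at distance at most $3r$ have projections differing by at least $t$. The probability that any such pair exists is at most $k^2e^{-t^2/18r^2}$.

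The expected number of confined chains is thus at most
$$4k^2Ne^{-t^2/18r^2}\le4k^2N\exp\Big(-\frac{R^2+\ln k}{18\cdot48^2\,\epsilon_0}\Big).$$
For small $\epsilon_0$ this is at most $p^{2R^2}N/2$. The start of every other chain of length $R$ escapes. ∎

Fix a partition attaining $c(P)$. Map its parts to orthonormal vectors, then center and rescale to obtain an embedding $x^*$. Before rescaling, the squared norms sum to at least $N/2$. So $\|x^*_u-x^*_v\|^2$ is zero within parts and takes a single value in $[2,4]$ between parts. In particular it is a pseudometric, and $w[x^*]\le4c(P)$.

Call a feedback *valid* for $x$ if
$$\tfrac12\mu^+[x]-2\mu^-[x]\ \ge\ \mu^+[x^*]-\mu^-[x^*]+\gamma N.\tag{6}$$

**Lemma 6.** *Suppose that $c(P)\le c\le2c(P)$, that $\epsilon_0/(2\Gamma)\le r^2\le\epsilon_0/\Gamma$, and that $\kappa N\ge C\min\{U_1(P),U_2(P)\}$. If $w[x]\le20c$, then w.h.p. $\mathrm{Oracle}(x)$ returns a cut or a valid feedback.*

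*Proof.* If Step 1 of Oracle applies, each $u\in H$ is at distance at least $0.8\|x_u\|$ from its partner. Then $\frac12\mu^+[x]\ge0.16N$ and $\mu^+[x^*]\le4|H|\le0.08N$, so (6) holds. Assume from now on that Step 1 does not apply.

*Separating directions.* We have $\|\sum_{u\notin H}x_u\|^2=\|\sum_{u\in H}x_u\|^2\le N^2/100$. Hence
$$\sum_{(u,v)\in(P\setminus H)^2}\|x_u-x_v\|^2\ge2(0.98N)\frac N2-\frac{2N^2}{100}=0.96N^2.$$
Each term is at most 200, so at least $N^2/300$ ordered pairs are at distance at least $1/2$. Each of them has $|\langle g,x_u-x_v\rangle|\ge1/4$ with probability at least $1/2$. So with probability at least $1/3$, this holds for at least $N^2/1200$ ordered pairs.

If $g$ is not separating, every such pair contains one of the first $q-1$ or last $q-1$ vertices. That allows fewer than $N^2/1250$ pairs. Hence $g$ is separating with probability at least $1/3$.

*A bound on the flow.* Since $\kappa\mu_g$ is routed in $G[P]$, every pseudometric $D$ on $P$ satisfies
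$$\kappa\sum_{uv}\mu_g(u,v)D(u,v)\le\sum_{uv\in E[P]}w_{uv}D(u,v).\tag{7}$$
Let $\chi:P\to[0,1]$ vanish outside a set $F$. For separating $g$, choose $\psi:P\to[-1,1]$ that equals $-1$ on $A$ and $1$ on $B$, with $|\psi(u)-\psi(v)|\le8|\langle g,x_u-x_v\rangle|$.

Use $D(u,v)=|\chi(u)\psi(u)-\chi(v)\psi(v)|$ in (7). On $A\times B$ it equals $\chi(u)+\chi(v)$. It vanishes on edges that miss $F$, and it is always at most $|\chi(u)-\chi(v)|+|\psi(u)-\psi(v)|$. Taking expectations and applying Cauchy–Schwarz gives
$$\kappa\,\mathbb E\sum_u\chi(u)\mu_g(u)\le\sum_{uv\in E[P]}w_{uv}|\chi(u)-\chi(v)|+8\sqrt{\mathrm{vol}(F)\,w[x]}.\tag{8}$$

*Case 1: $\kappa N\ge CU_2(P)$.* Let $K$ attain $U_2(P)$, and take $\chi=\mathbf 1_{P\setminus K}$. By (8), $\mathbb E\sum_u\chi(u)\mu_g(u)\lesssim N/C$. Whenever Probe reaches Step 3, this sum is at least $q/2-|K|\ge q/4$. For large $C$, Markov's inequality bounds the probability of this by $1/6$. So a probe returns a cut with probability at least $1/6$, and w.h.p. Oracle returns a cut.

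*Case 2: $\kappa N\ge CU_1(P)$.* We first check that both remaining kinds of feedback are valid.

- For large $C$, we have $\kappa q\ge1024cR/r^2=128c/\Delta$. A feedback from Probe has $\frac12\mu_g[x]\ge q\Delta/16$, while (7) gives $\mu_g[x^*]\le4c/\kappa\le q\Delta/32$. Also $q\Delta/32\ge\gamma N$.
- In a feedback from chains, each chain adds at least $r^2/2-2R\Delta=r^2/4$ to the left side of (6), for a total of at least $\gamma N$. The triangle inequality gives $\mu^+[x^*]\le\mu^-[x^*]$.

It remains to show that failure is unlikely. This is clear if a probe returns a cut or a feedback with probability at least $1/6$. Otherwise Probe reaches Step 4 with probability at least $1/6$. The pairs kept there have mass at least $q/8-2q/32=q/16$. The endpoints of a maximal matching cover them, so $|M(g)|\ge q/32$. Thus $\mathbb E|M(g)|\ge q/192$.

Apply Lemma 4 with radius $r/2$, and let $F=\{u:\mathrm{dist}(x_u,Z)>r/2\}$. Take
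$$\chi(u)=\min\{1,\max\{0,\ 2\,\mathrm{dist}(x_u,Z)/r-1\}\}.$$
This function is $(2/r)$-Lipschitz in $x$ and vanishes outside $F$. So (8) gives
$$\kappa\,\mathbb E\sum_u\chi(u)\mu_g(u)\le\frac{10}r\sqrt{\mathrm{vol}(F)\,w[x]}\lesssim\frac c{\phi r^2}+\frac1r\sqrt{\frac{c\,\partial P}\phi}\lesssim U_1(P).\tag{9}$$

A matched vertex farther than $r$ from $Z$ has $\chi(u)\mu_g(u)\ge1/32$. By (9), for large $C$ the expected number of such vertices is at most $q/400$. Deleting their pairs leaves matchings of expected size at least $q/400\ge pN$, to which Lemma 5 applies. Their chains are also chains of the original matchings.

At most $N$ vertices escape in any trial. Hence at least $p^{2R^2}N/4$ escape with probability at least $p^{2R^2}/4\ge\gamma$. Oracle therefore fails with probability at most $n^{-C}$. ∎

*Proof of Lemma 2.* If $c(P)=0$, Split returns a cut of weight zero. So assume $c(P)\ge1$.

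Any cut returned by Probe has capacity below $\kappa q/2$. It therefore has more than $q/2\ge N/10^4$ vertices of $P$ on each side, and weight at most $\kappa N$ in $G[P]$.

Let $U=\min\{U_1(P),U_2(P)\}$. Then $1\le U\le\mathrm{vol}(V)$, where the upper bound comes from $K=\emptyset$. So some run satisfies the hypotheses of Lemma 6 with $\kappa N\le2CU$. We show that this run finds a cut w.h.p.

Put $\epsilon=\gamma/(6R\,w(E))$. We require of the computed embedding that, for all $u,v$,
$$\tfrac12\|x_u-x_v\|^2-\epsilon\le\|y_u-y_v\|^2\le2\|x_u-x_v\|^2+\epsilon.\tag{10}$$

*Progress.* The matrix $Y$ is the Laplacian of a signed weighting, so $Y[x^*]$ is defined. With traces taken on $\mathbf 1^\perp$, let
$$\Phi(Y)=\ln\mathrm{tr}\,e^{-Y}+Y[x^*]/N.$$
If $\lambda$ is the least eigenvalue of $Y$ on $\mathbf 1^\perp$, the two terms are at least $-\lambda$ and $\lambda$. Hence $\Phi\ge0$. Also $\Phi(0)<\ln N$.

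The function $\ln\mathrm{tr}\,e^{-Y}$ is convex. Using its gradient at the updated matrix, Step 1 of Run changes $\Phi$ by at most
$$\frac{\eta\gamma}{16c}\,(w[x^*]-w[y]).$$
This is always at most $\eta\gamma/4$. If $w[x]>20c$, then (10) gives $w[y]\ge8c$, and the change is at most $-\eta\gamma/4$.

If $w[x]\le20c$ and no cut is found, Lemma 6 supplies a valid feedback. The matrix $L_{\mu^+}-L_{\mu^-}$ has norm at most $6R$. Apply the Golden–Thompson inequality and the bound $e^{-a}\le1-a+a^2$ for $|a|\le1$, followed by (6) and (10). They show that Step 3 changes $\Phi$ by at most
$$\frac\eta N\Big((\mu^+-\mu^-)[x^*]-(\mu^+-\mu^-)[y]\Big)+36\eta^2R^2\le-\eta\gamma+\tfrac32\eta\epsilon R+36\eta^2R^2\le-\frac{\eta\gamma}2.$$
So every round without a cut lowers $\Phi$ by at least $\eta\gamma/4$. After $J$ such rounds $\Phi$ would be negative, and therefore a cut is found.

*Computing $x$.* The matrix $Y'=Y+6R\eta J\cdot I$ is symmetric and diagonally dominant. Multiply $O(\log n)$ independent Gaussian vectors by $e^{-Y'/2}$, use the results as coordinates, then center and rescale. With exact products, the Johnson–Lindenstrauss lemma gives w.h.p. all squared distances of $y$ within a factor $1.1/0.9$.

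Since $\Phi\ge0$ and $Y[x^*]/N=O(J)$, we have $\mathrm{tr}\,e^{-Y'}\ge e^{-O(J)}$. So the rescaling magnifies errors by at most $e^{O(J)}n^{O(1)}$. It follows that Lemma 1(d) with $\ln(1/\xi)=O(J+\log(n/\epsilon))$ ensures (10).

*Running time.* There are $\tilde O(1)$ runs, and both $J$ and $1/\gamma$ are $e^{O(R^2)}\tilde O(1)$. Each round computes $\tilde O(R/\gamma)$ flows and adds $O(|E[P]|+RN)$ entries to $Y$, whose norm stays polynomial in $n$. Lemma 1(c) and (d) give the stated time. The number of random events is polynomial in $n$, so a union bound completes the proof. ∎

## B Omitted Details from Section 4

*Proof of Theorem 2.* Put $\theta=\phi/k$ and $\tau=\theta/W$.

*A lower bound.* Apply Lemma 3 to $G_t$ with $s=n_t/(4k)$. At least $n_t/4$ vertices of degree at least $d$ lie outside $K_s$. Hence
$$\mathsf{OPT}_{G_t}\ge s\,\omega(s)\ge\theta dn_t^2/32.\tag{11}$$

*Keeping an old tree.* Isolated vertices hang from a path above the tree of $G_t$, where they cost nothing. A vertex that becomes non-isolated is attached beside the root of that tree. A vertex that becomes isolated is spliced out of it. Each operation takes $O(1)$ time and does not increase $\ell_T(e)$ for any surviving edge.

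Suppose that a tree is $O(\alpha)$-approximate for a snapshot $G_{t_0}$ with $\bar n$ vertices, where $\alpha=\alpha(k,\phi)$. Let $0\le t-t_0\le\tau d\bar n/25$. The edges updated in this interval have total weight at most $\theta d\bar n/25$. So at most $2\bar n/25$ vertices have degree at least $d$ in one of $G_{t_0},G_t$ and are missing from the other. The degree assumption then gives $\bar n/3\le n_t\le3\bar n$.

It follows that the cost of the tree has grown by $O(\theta d\bar n^2)$. Applying the updates in reverse to an optimal tree of $G_t$ shows likewise that $\mathsf{OPT}_{G_{t_0}}\le\mathsf{OPT}_{G_t}+O(\theta d\bar n^2)$. By (11), the tree is still $O(\alpha)$-approximate at time $t$.

*Rebuilding in time $\tilde O(\bar n/\tau)$.* Let $G'$ be the snapshot together with an implicit complete graph whose edges have weight $\theta/\bar n$. Degrees at most double, so $G'$ satisfies (1) with $\phi/2$. The cost of any tree grows by at most $\theta\bar n^2$, which is $O(\mathsf{OPT}_{G_{t_0}})$ by (11).

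Let $\nu_u$ be the number of neighbours of $u$ in the snapshot. Send a unit of flow from $u$ evenly to these neighbours, and from each of them evenly to all vertices along the complete graph. This flow has energy at most $1/\nu_u+1/(\theta\nu_u)\le2/(\theta\nu_u)$. Subtracting the flows of $u$ and $v$ gives a unit $u$–$v$ flow, which bounds their effective resistance. So in Lemma 1(b) we may take
$$p_{uv}=\frac4\tau\Big(\frac1{\nu_u}+\frac1{\nu_v}\Big)$$
for snapshot edges, and $p_e=2/\bar n$ for edges of the complete graph.

These numbers sum to $O(\bar n/\tau)$. A snapshot edge is sampled proportionally to $p_{uv}$ by choosing a uniform vertex and then a uniform neighbour. With adjacency arrays, a sparsifier of $G'$ is therefore obtained in time $\tilde O(\bar n/\tau)$.

Run Theorem 1 with $\delta=1$ on this sparsifier $O(\log n)$ times, stopping any run that exceeds its time bound, and keep the tree that is cheapest on the sparsifier. As $k\le1/\tau$, the total time is $\tilde O(\bar n/\tau)$. With probability $1-n^{-C}$, the result is $O(\alpha)$-approximate for the snapshot.

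*Scheduling.* The first tree comes from Theorem 1. Time is then divided into phases. At the start of a phase, let $\bar n$ be the number of non-isolated vertices, and put $b=\lfloor\tau d\bar n/100\rfloor$.

If $b<2$, the phase is a single update followed by a full rebuild. Here $\bar n<200/(\tau d)$, so this takes time $O(1)+\tilde O(1/(\tau^2d))$.

Otherwise the phase lasts $b$ updates, during which the old tree is maintained as above. In the first half, we freeze the adjacency arrays, queue the updates, and spread the rebuild evenly over them. In the second half, we replay the queue on the arrays and on the new tree, at a constant number of queued operations per update. The new tree then takes over. The work per update is $O(1)+\tilde O(\bar n/(\tau b))=O(1)+\tilde O(1/(\tau^2d))$.

Each tree is retired by the end of the phase after the one that built it. While it is in use, its snapshot is therefore at most $\tau d(\bar n+3\bar n)/100=\tau d\bar n/25$ updates old, as required.

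Finally, each rebuild uses fresh randomness, independent of its snapshot, and the argument for keeping an old tree is deterministic. A union bound over the rebuilds proves the guarantee for adaptive update sequences. ∎
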